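# The Price of Time Invariance in Quasi-Periodic Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal-model methods for time-varying optimization are linear time-invariant (LTI) filters that contain every harmonic of the exosystem. For almost all frequencies these harmonics are dense on the unit circle, and no finite-order filter contains them. We determine what LTI methods with unlimited memory can achieve in this case. Let a smooth strongly convex objective be driven by $r$ frequencies, let its optimizer be Hölder of order $s$ in the phases, and measure the root-mean-square error over iterations $T,\dots,2T-1$. For almost every frequency vector, and for every irrational frequency when $r=1$, the supremum of the exponents $b$ for which an LTI method has worst-case error $O(T^{-b})$ is
$$\min\Big\{\frac sr,\ \frac{2s}{2s+r}\Big\}.$$
Deterministic time-varying methods have optimal exponent $s/r$, so time invariance lowers the exponent exactly when $s>r/2$. In that range, the LTI exponent is attained for badly approximable frequencies. The obstruction is a sharp tradeoff between tracking a moving optimizer and minimizing a single static quadratic.

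## 1 Introduction

Many first-order methods can be viewed as an LTI filter in feedback with a gradient, which opens their design to robust control [3]. When the objective is driven by an exosystem, the filter must contain a model of the variation [2]. Van Scoy and Bianchin [1] observed that, for general smooth strongly convex objectives, this model must include every *harmonic*, meaning every product of exosystem eigenvalues. They place a pole at each harmonic and synthesize the rest of the filter by convex optimization, seeking the best linear rate.

This construction needs finitely many harmonics, so every angular frequency must be a rational multiple of $2\pi$. For all other frequencies the harmonics are dense on the unit circle. The natural extension keeps linearity and time invariance and allows infinite order. We ask how far this extension can go.

*Contributions:* We find the optimal root-mean-square convergence exponent of LTI methods for Hölder optimizers and almost all frequencies (Theorem 1). The lower bound (Theorem 2) allows an arbitrary impulse response and uses only scalar objectives. The matching design (Theorem 3) is a closed-form filter, in which a power mean of integrators replaces the product of integrators in [1]. Its guarantee is global and dimension-free, with a constant polynomial in the condition ratio. As an application, consider the family behind the simulation in [1]: a fixed smooth strongly convex function plus a sinusoidal linear term. At every irrational frequency its optimal LTI exponent is $2/3$, while a time-varying method attains exponent $1$.

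*Related works:* Internal-model algorithms for quadratic objectives were developed in [4]. For a model with $n$ modes and condition ratio $\kappa$, the linear rate is at least $(\frac{\kappa-1}{\kappa+1})^{1/n}$ for minimal-order filters [5]. For polynomial variation and filters of any finite order, it is at least $(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{1/n}$ [6]. Both bounds tend to one as $n\to\infty$ and do not identify the rate that remains.

Infinite-dimensional internal models are known in output regulation. They give exact periodic regulation of minimum-phase nonlinear plants [7], and nonuniform decay rates for linear plants [8]. A related qualitative result is that Kaczmarz's algorithm converges along complete stationary sequences with singular spectral measure [9].

The closest quantitative work is by Berthier, Bach and Gaillard [10]. They study constant-step kernel stochastic gradient descent for noiseless least squares on a torus, with independent samples. For Sobolev smoothness $s>r/2$, their best-tuned kernel gives the same root-mean-square exponent $2s/(2s+r)$, and they suggest that the algorithm may miss the minimax rate. Run along a rotation, their algorithm is one particular LTI method, and their bounds concern that algorithm alone. We show that along a rotation this exponent limits every LTI method, and that it can be reached for nonquadratic objectives with time-varying curvature.

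*Notation:* Let $\mathbb T^r=\mathbb R^r/\mathbb Z^r$. We write $|j|$ for the maximum norm of $j\in\mathbb Z^r$, and $\langle x\rangle$ for the distance from $x$ to the integer lattice in that norm. A sequence $(e_k)_{k\ge0}$ has generating function $E(\zeta)=\sum_k e_k\zeta^k$, and similarly for other letters. The variable $\tau$ ranges over $1,2,4,\dots$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

## 2 Problem Setup

As in [1], the objective depends on a parameter with $\theta_{k+1}=S\theta_k$. Let $S$ be diagonalizable with eigenvalues among $1$ and $e^{\pm2\pi\mathrm i\alpha_1},\dots,e^{\pm2\pi\mathrm i\alpha_r}$, where $\alpha\in\mathbb R^r$ is known. Then $\theta_k$ is a smooth function of the phase $k\alpha\in\mathbb T^r$, and the problem at time $k$ is
$$\operatorname*{minimize}_{z\in\mathbb R^d}\ f(z,k\alpha).$$
The harmonics are $\omega_j=e^{2\pi\mathrm i\,j\cdot\alpha}$ for $j\in\mathbb Z^r$.

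**Assumption 1 (Objective).** For each $\vartheta\in\mathbb T^r$, the function $f(\cdot,\vartheta)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$ are known. We set $\kappa=L/\mu$.

Let $\varphi(\vartheta)$ be the minimizer of $f(\cdot,\vartheta)$. Fix $s>0$ and put $m=\lceil s\rceil-1$.

**Assumption 2 (Optimizer).** The partial derivatives of $\varphi$ of orders $0,\dots,m$ are bounded by one. Those of order $m$ are $(s-m)$-Hölder with constant one.

Let $\mathcal P_s$ be the set of objectives, in any dimension, that satisfy Assumptions 1 and 2. No other regularity in $\vartheta$ is required. For linear methods the bound of one is only a normalization.

The *scalar quadratics* are the objectives $\frac\mu2(z-\varphi(\vartheta))^2$. They include the static problem
$$f_\circ(z)=\tfrac\mu2(z-1)^2 .$$

**Example 1 (Tilted objectives).** Let $r=d=1$ and $f(z,\vartheta)=F(z)-Az\cos2\pi\vartheta$, where $F$ is $L$-smooth and $\mu$-strongly convex. The optimizer $(F')^{-1}(A\cos2\pi\vartheta)$ is automatically Lipschitz. We write $\mathcal T$ for the set of such objectives in $\mathcal P_1$. It contains $f_\circ$.

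The lower bounds need a mild condition on the frequencies.

**Assumption 3 (Frequencies).** There is $c_0>0$ such that, for infinitely many integers $N\ge1$,
$$\langle j\cdot\alpha\rangle\ge c_0N^{-r}\quad\text{whenever }0<|j|\le N. \tag{1}$$

This is Khintchine's condition of nonsingularity [11, Ch. V]. For $r=1$ it holds for every irrational $\alpha$: take $N+1$ to be a continued-fraction denominator. For any $r$ it holds for almost every $\alpha$. Indeed, for each $N$, (1) fails on a subset of $\mathbb T^r$ of measure at most $2\cdot3^rc_0$, and $c_0$ is arbitrary. We call $\alpha$ *badly approximable* if (1) holds for all $N$, as it does for quadratic irrationals.

A deterministic method chooses $z_k$ as a function of $w_0,\dots,w_{k-1}$ and then observes $w_k=\nabla_zf(z_k,k\alpha)$. It is an *LTI method* if
$$z_k=\sum_{i=1}^k g_i\,w_{k-i} \tag{2}$$
for some real sequence $(g_i)_{i\ge1}$, on which we place no restriction. The methods of [1], started at rest, have $g_i=CA^{i-1}B$. The tracking error is $e_k=z_k-\varphi(k\alpha)$.

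**Definition 1.** Let
$$\operatorname{err}(T)=\Big(\frac1T\sum_{k=T}^{2T-1}\|e_k\|^2\Big)^{1/2}.$$
A method *attains exponent* $b$ on a class of objectives if, for some $C$, we have $\operatorname{err}(T)\le CT^{-b}$ for all $T\ge1$ and all objectives in the class.

**Problem 1.** Find the supremum of the exponents that LTI methods attain on $\mathcal P_s$, and design methods that approach or attain it.

## 3 Limits of Internal Model Embedding

We first observe that infinite order does not restore linear convergence.

**Proposition 1.** Let $\alpha\notin\mathbb Q^r$. Suppose an LTI method has $e_k\to0$ on every scalar quadratic whose optimizer is a trigonometric polynomial. Then $\sum_k|e_k|=\infty$ on $f_\circ$.

The main result identifies the rate that replaces it.

**Theorem 1 (Optimal exponents).** Let Assumption 3 hold, let $s>0$, and set
$$\beta=\min\Big\{\frac sr,\ \frac{2s}{2s+r}\Big\}.$$

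- (i) The supremum of the exponents attained on $\mathcal P_s$ by LTI methods is $\beta$.
- (ii) If $s>r/2$, every LTI method that attains $\beta$ on $\mathcal P_s$ has $\limsup_T T^\beta\operatorname{err}(T)>0$ on $f_\circ$. If in addition $\alpha$ is badly approximable, such a method exists.
- (iii) The largest exponent attained on $\mathcal P_s$ by any deterministic method is $s/r$. A linear time-varying method attains it.

The LTI statements come from a tradeoff between moving and static problems. Its two directions are as follows.

**Theorem 2 (Lower bound).** Let Assumption 3 hold, let $0<b<\min\{1,s/r\}$, and set $a=1-\frac{rb}{2s}$. If an LTI method attains exponent $b$ on the scalar quadratics in $\mathcal P_s$, then
$$\limsup_{T\to\infty}T^{a}\operatorname{err}(T)>0\quad\text{on }f_\circ .$$
For $r=s=1$, the same conclusion holds if the method attains exponent $b$ on $\mathcal T$.

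**Theorem 3 (Design).** Let $\alpha\in\mathbb R^r$ be arbitrary, let $0<b<s/r$, and let $b\le a<1-\frac{rb}{2s}$. There is an LTI method with
$$\operatorname{err}(T)\le C\kappa^C\,T^{-b}\ \text{ on }\mathcal P_s,\qquad \operatorname{err}(T)\le C\kappa^C\,T^{-a}\ \text{ if in addition $\varphi$ is constant},$$
where $C$ depends only on $r,s,a,b,\alpha$. If $\alpha$ is badly approximable, the endpoint $a=1-\frac{rb}{2s}\ge b$ is also allowed.

The proofs are in the appendices. The lower bound has a frequency-domain interpretation. To reach accuracy $T^{-b}$ by time $T$, the sensitivity function needs notches of width at least about $1/T$ at about $J=T^{rb/s}$ harmonics. A time-invariant filter has all these notches from the start, so the static problem excites every one of them. Their combined ringing has size $\sqrt J/T=T^{-a}$.

**Remark 1.** The bound $\beta$ persists if (2) has matrix coefficients and a fixed free response. Subtract the run with $\varphi=0$, let $\varphi$ vary in the first coordinate, and apply Appendix A to the $(1,1)$ entry of $(I-\mu G)^{-1}$.

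## 4 Power Mean-Based Design

### 4.1 Internal model

Take $a,b$ as in Theorem 3 and put $t=s/b>r$. Choose $p\in(a,1)$ and $\lambda\in(r/t,1)$. Except in the endpoint case, also require $\lambda<2-2a$, which is possible since $r/t<2-2a$.

Since $t\lambda>r$, there are weights $\pi_j\propto(1+|j|)^{-t\lambda}$ on $\mathbb Z^r$ with sum one. For $|\zeta|<1$, and with principal branches, define
$$M(\zeta)=\Big(\sum_{j\in\mathbb Z^r}\frac{\pi_j}{(1-\omega_j\zeta)^{\lambda}}\Big)^{1/\lambda}. \tag{3}$$
All terms of the sum lie in the sector $|\arg|<\lambda\pi/2$. They therefore cannot cancel one another, however closely the harmonics cluster.

### 4.2 Filter

Let $q\in(0,p)$ be a small constant, chosen independently of $\mu$ and $L$ in Appendix B. Set $\eta=2/(L+\mu)$ and $\varepsilon=(q^2/4\kappa)^{1/q}$. Our method is (2) with
$$G(\zeta)=\sum_{i\ge1}g_i\zeta^i=\eta\,\big(1-H(\zeta)\big),\qquad H=(1-\varepsilon)M^q+\varepsilon M^p. \tag{4}$$
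The coefficients are real because $\pi_j=\pi_{-j}$, and $G(0)=0$ because $M(0)=1$.

The term $M^p$ makes each notch deep enough. The term $M^q$ makes the loop gain change slowly across time scales, which gives robustness to the unknown curvature.

### 4.3 Transformations

Put $v_k=e_k-\eta w_k$. The standard contraction property of a gradient step [12, Thm. 2.1.15] gives
$$\|v_k\|\le\rho\|e_k\|,\qquad\rho=\frac{\kappa-1}{\kappa+1}. \tag{5}$$
Let $X(\zeta)=\sum_k\varphi(k\alpha)\zeta^k$. Any LTI method satisfies $X+E=GW$. For (4), this is equivalent to
$$E=(1-\Psi)V-\Psi X,\qquad\Psi=1/H. \tag{6}$$
The analysis uses no property of the gradient other than (5). As in [1], [3], we certify a rate by weighting the signals. Exponential weighting is ruled out by Proposition 1, so we use the family of weights $(k+1)(1-1/T)^k$, indexed by $T$.

## 5 Examples and Discussion

### 5.1 Tilted objectives

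**Corollary 1.** Let $r=1$ and let $\alpha$ be irrational. The supremum of the exponents attained on $\mathcal T$ by LTI methods is $2/3$, and it is attained if $\alpha$ is badly approximable. A linear time-varying method attains exponent $1$.

*Proof.* The methods come from Theorem 1, since $\mathcal T\subset\mathcal P_1$. Since $f_\circ\in\mathcal T$, Theorem 2 with $b=2/3$ excludes larger LTI exponents. ∎

The logistic example of [1] is a tilted objective, up to scaling and a term independent of $z$. Its optimizer is infinitely differentiable. For that particular objective, Theorem 3 with large $s$ gives any exponent below one, at any frequency.

### 5.2 Convergence rates

Under Assumption 3, the optimal exponents include the following.

| $(r,s)$ | $(2,1)$ | $(1,1)$ | $(1,2)$ | $r$ fixed, $s\to\infty$ |
|---|---|---|---|---|
| LTI methods | $1/2$ | $2/3$ | $4/5$ | $\to1$ |
| All deterministic methods | $1/2$ | $1$ | $2$ | $\to\infty$ |

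- The LTI exponent saturates at one, however smooth the optimizer is.
- The exponents are the same for all admissible frequencies and all $\kappa>1$. In contrast, the linear rates computed in [1] vary irregularly with the frequency.
- If $s>r/2$, we may take $b>1/2$ in Theorem 3. Then $\|e_k\|=O(k^{1/2-b})$ and $\sum_k\|e_k\|^2$ is bounded. One LTI method thus tracks every objective in $\mathcal P_s$ exactly, with bounded total dynamic regret.

## 6 Conclusions

Time-invariant internal-model methods extend to dense sets of harmonics, at polynomial rather than linear rates. We determined their optimal root-mean-square exponent for Hölder optimizers and nonsingular frequencies. The designed filter stores all past gradients, and we did not optimize the power of $\kappa$ in its constant. The optimal LTI exponent for the error at individual iterations remains open. Our lower bounds apply to it, but our upper bounds lose a factor $\sqrt k$.

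## Appendix A: Proofs of Proposition 1 and Theorem 2

Given a method (2), define the formal series $\Psi_\circ=1/(1-\mu G)=\sum_k\psi_k\zeta^k$, with $\psi_0=1$. For every scalar objective, $X+E=GW$ gives
$$\Psi_\circ\cdot(\mu X+\mu E-W)=-W. \tag{7}$$
For scalar quadratics $W=\mu E$, so $E=-\Psi_\circ X$. On $f_\circ$ this says $\psi_k=e_{k-1}-e_k$ for $k\ge1$.

**Proof of Proposition 1.** Suppose the error on $f_\circ$ is summable. Then so is $(\psi_k)$, and $\Psi_\circ$ is continuous on the closed disc. Combine the runs with $\varphi=\cos2\pi j\cdot\vartheta$ and $\varphi=\sin2\pi j\cdot\vartheta$. They give $\sum_{i\le k}\psi_i\bar\omega_j^{\,i}\to0$, so $\Psi_\circ(\bar\omega_j)=0$. By density, $\Psi_\circ$ vanishes on the unit circle. This contradicts $\psi_0=1$. ∎

We use the large sieve inequality [13]: if $\langle x_j-x_{j'}\rangle\ge\delta$ for all $j\ne j'$, then for all complex $c_j$,
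$$\sum_{\tau\le k<2\tau}\Big|\sum_jc_je^{2\pi\mathrm ikx_j}\Big|^2\le(\tau+\delta^{-1})\sum_j|c_j|^2. \tag{8}$$

**Proof of Theorem 2.** Note that $\frac12<a<1$. Suppose that $\operatorname{err}(T)=o(T^{-a})$ on $f_\circ$. Then
$$\Big(\sum_{\tau\le k<2\tau}\psi_k^2\Big)^{1/2}=\delta_\tau\,\tau^{1/2-a}\quad\text{with }\delta_\tau\to0. \tag{9}$$
In particular, $\Psi_\circ$ is analytic in the disc.

Let $K$ be a large constant, and let $N\to\infty$ through the integers satisfying (1). Put
$$T=KN^{s/b},\qquad R=1-1/T,\qquad\zeta_j=R\bar\omega_j .$$
Implied constants below are independent of $K$ and $N$. On the class where exponent $b$ is attained, we have $|e_0|\le1$ and $|w_k|\le L|e_k|$. Hence
$$|E(\zeta)|+|W(\zeta)|\lesssim1+\sum_\tau\tau^{1-b}e^{-\tau/T}\lesssim T^{1-b}\quad\text{for }|\zeta|=R. \tag{10}$$

*Step 1: many notches.* We show that $K$ can be fixed so that, for large $N$,
$$|\Psi_\circ(\zeta_j)|\le\tfrac12\quad\text{for all }j\in\mathcal J, \tag{11}$$
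where $\mathcal J\subset\{1,\dots,N\}^r$ has $(1-o(1))N^r$ elements.

For scalar quadratics, take $\mathcal J=\{1,\dots,N\}^r$. The real and imaginary parts of $cN^{-s}e^{2\pi\mathrm ij\cdot\vartheta}$ satisfy Assumption 2 for some $c=c(r,s)>0$. Combining these two runs gives $X(\zeta_j)=cN^{-s}T$. By (10), $|\Psi_\circ(\zeta_j)|\lesssim N^sT^{-b}=K^{-b}$.

For $\mathcal T$, put $A=\mu/2\pi$ and $m_\pm=\frac12(\mu^{-1}\pm L^{-1})$. For $3\le j\le N$, define a polynomial $\xi$ on $[-A,A]$ by
$$\xi(A\cos u)=Am_+\cos u+\frac{Am_-}2\Big(\frac{\cos ju}j-\frac{\cos(j-2)u}{j-2}\Big).$$
Differentiating gives $\xi'(A\cos u)=m_++m_-\cos(j-1)u\in[1/L,1/\mu]$. Extend $\xi$ continuously to $\mathbb R$ with slope $m_+$, and let $F'=\xi^{-1}$. The resulting tilted objective has optimizer $\xi(A\cos2\pi\vartheta)$ and belongs to $\mathcal T$.

Let $\mathcal J$ consist of the $j\in\{3,\dots,N\}$ such that
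$$\langle i\alpha\rangle\ge\sqrt{N/T}\quad\text{for all }i\in\{2,\ j-1,\ j+1,\ 2j-2,\ 2j\}.$$
Since $N/T\to0$ and $\alpha$ is irrational, equidistribution gives $|\mathcal J|=(1-o(1))N$. For $j\in\mathcal J$, harmonic $j$ contributes $Am_-T/(4j)$ to $X(\zeta_j)$. The other harmonics contribute $O(\sqrt{T/N})=o(T/N)$. Thus $|X(\zeta_j)|\gtrsim T/N=K^bT^{1-b}$. For large $K$, (7) and (10) again give $|\Psi_\circ(\zeta_j)|\lesssim K^{-b}$. This proves (11).

*Step 2: averaging.* Let $D(k)=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\bar\omega_j^{\,k}$. Averaging (11) and using $\psi_0=1$ gives
$$\tfrac12\le\sum_{k\ge1}|\psi_k|R^k|D(k)|.$$
By (1) and (8), $\sum_{\tau\le k<2\tau}|D(k)|^2\lesssim1+\tau/N^r$. Fix a power of two $\tau_0$. By Cauchy–Schwarz and (9), the terms with $k\ge\tau_0$ contribute at most a constant times
$$\sup_{\tau\ge\tau_0}\delta_\tau\cdot\sum_\tau\big(\tau^{1/2-a}+N^{-r/2}\tau^{1-a}\big)e^{-\tau/T}\ \lesssim\ \sup_{\tau\ge\tau_0}\delta_\tau\cdot\big(1+N^{-r/2}T^{1-a}\big).$$
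Since $N^{-r/2}T^{1-a}=K^{1-a}$, we can fix $\tau_0$ so that this contribution is at most $\frac14$ for all large $N$.

For each fixed $k\ge1$ we have $k\alpha\notin\mathbb Z^r$. The average of $\bar\omega_j^{\,k}$ over the whole box therefore tends to zero, and so does $D(k)$. The terms with $k<\tau_0$ thus vanish as $N\to\infty$, a contradiction. ∎

## Appendix B: Proof of Theorem 3

Implied constants here depend only on $r,s,a,b,\alpha,\lambda,p$. In particular, they do not depend on $q,\varepsilon,\mu,L$ or $d$. We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$. Take $\gamma=b$ for the first bound of the theorem, and $\gamma=a$ for the second.

Let $T\ge2$ range over powers of two, and put $R=1-1/T$. On the circle $\zeta=Re^{2\pi\mathrm ix}$, a dot denotes $d/dx$. Define
$$\|Y\|_T^2=\int_0^1|Y|^2\,dx,\qquad[Y]=\sup_TT^{\gamma-3/2}\|Y\|_T,\qquad\partial Y=(\zeta Y)' .$$
By Parseval's identity,
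$$\|\partial V\|_T^2=\sum_k(k+1)^2R^{2k}|v_k|^2. \tag{12}$$
Finally, set
$$\Lambda=|M'/M|,\qquad d_j=|1-\omega_j\zeta|,\qquad\sigma=|\Psi|^{1/2}+\kappa^{-1/2}.$$
The proof rests on four lemmas.

**Lemma 1 (Sensitivity).** In the open disc, $\operatorname{Re}\Psi>0$ and $|\Psi|\le2$. Moreover:

- (a) $1-|1-\Psi|^2\gtrsim|\Psi|$.
- (b) $|\Psi|\lesssim\varepsilon^{-1}\min\{1,((1+|j|)^td_j)^p\}$ for every $j$.
- (c) $|\Psi'|\le2|\Psi|\Lambda$ and $|\Psi'|\le q|\Psi|^{1/2}\sigma\Lambda$.

*Proof.* The map $u(\zeta)=(1-\zeta)^{-\lambda}$ satisfies
$$\operatorname{Re}\big(1+\zeta u''/u'\big)=1+(1+\lambda)\operatorname{Re}\frac\zeta{1-\zeta}>0 .$$
This is the classical criterion for its image $\{y^\lambda:\operatorname{Re}y>\frac12\}$ to be convex [14, §2.5]. Hence $\operatorname{Re}M\ge\frac12$.

Concavity of $\log\cos$ gives $\operatorname{Re}M^c\ge(\operatorname{Re}M)^c$ for $0<c<1$. So $\operatorname{Re}H\ge2^{-p}$ and $|\arg H|\le p\pi/2$. The first two claims follow, and
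$$1-|1-\Psi|^2=|\Psi|^2(2\operatorname{Re}H-1)\ge(2-2^p)\cos(p\pi/2)\,|\Psi|,$$
which is (a).

The arguments of $M^q$ and $M^p$ differ by less than $\pi/2$, so
$$|H|\ge\max\{(1-\varepsilon)|M|^q,\ \varepsilon|M|^p\}. \tag{13}$$
The sector property of (3) gives
$$|M|^\lambda\ge\cos(\lambda\pi/2)\,U,\qquad U=\sum_j\pi_jd_j^{-\lambda}. \tag{14}$$
Keeping one term of $U$ and using (13) proves (b).

Let $y=\varepsilon|M|^p|\Psi|$, so that $y\le1$. Differentiating (4) and using (13) gives $|\Psi'|\le(q+y)|\Psi|\Lambda$. This proves the first part of (c). Also,
$$y\le\min\{1,2\varepsilon|M|^p\}\le(2\varepsilon)^{q/p}|M|^q,\qquad|\Psi|\le2|M|^{-q}.$$
Thus $y^2|\Psi|\le y|\Psi|\le4\varepsilon^q=q^2/\kappa$, which proves the second part. ∎

The next lemma bounds the effective number of notches in an arc. For $\tau\le T$, define
$$\nu(T,\tau)=1+\frac1T\sup_I\int_I\Lambda(Re^{2\pi\mathrm ix})^2\,dx,$$
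where $I$ ranges over the arcs of $\mathbb T$ of length $1/\tau$.

**Lemma 2 (Notch density).** $\displaystyle\sum_{\tau\le T}\tau^{1-\gamma}\sqrt{\nu(T,\tau)}\lesssim T^{1-\gamma}$.

*Proof.* It suffices to treat $\gamma=a$, since $(\tau/T)^{1-b}\le(\tau/T)^{1-a}$. By (14) and Cauchy–Schwarz,
$$\Lambda^2\lesssim\Big(\frac1U\sum_j\pi_jd_j^{-\lambda-1}\Big)^2\le\frac1U\sum_j\pi_jd_j^{-\lambda-2}. \tag{15}$$
On our circle, $d_j\asymp T^{-1}+\langle x+j\cdot\alpha\rangle$.

*General case.* Call $j$ near if $-j\cdot\alpha$ is within $1/\tau$ of $I$, and let $\pi_I$ be the total weight of the near indices. On $I$ we have $U\gtrsim\pi_I\tau^\lambda$. Also $\int_0^1d_j^{-\lambda-2}dx\lesssim T^{1+\lambda}$. So the near terms of (15) contribute $O(T(T/\tau)^\lambda)$ to the integral over $I$.

The other indices have $d_j\gtrsim1/\tau$ on $I$. They contribute $O(\tau^2)$ pointwise, and hence $O(\tau)$ to the integral. Therefore $\nu\lesssim(T/\tau)^\lambda$, and the claim follows from $\lambda/2<1-a$.

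*Endpoint case.* We have $U\gtrsim1$, $U\ge\pi_jd_j^{-\lambda}$ and $d_j\ge1/T$. So (15) gives
$$\Lambda^2\lesssim\sum_jm_jd_j^{-2},\qquad m_j=\min\Big\{1,\Big(\frac{T^{1/t}}{1+|j|}\Big)^{t\lambda}\Big\}.$$
Since (1) holds for all $N$, an arc of length $1/\tau$ contains $O(1+N^r/\tau)$ of the points $j\cdot\alpha$ with $|j|\le N$. Apply this with $N=2^nT^{1/t}$ for $n\ge0$, and use $t\lambda>r$. The total weight $\sum m_j$ in any such arc is then $O(1+T^{r/t}/\tau)$. Consequently,
$$\int_I\Lambda^2dx\lesssim\int_0^1\frac{\sum_{j:\,j\cdot\alpha\in y-I}m_j}{|1-Re^{2\pi\mathrm iy}|^2}\,dy\lesssim T\big(1+T^{r/t}/\tau\big).$$
At the endpoint, $r/t=2-2a$ and $a>\frac12$. So $(\tau/T)^{1-a}\sqrt\nu\lesssim(\tau/T)^{1-a}+\tau^{1/2-a}$, which has bounded sum. ∎

To apply Lemma 2, we use the device from Gallagher's proof of the large sieve (see [13]). On an arc $I$ of length $1/\tau$, every $C^1$ function satisfies
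$$\sup_I|Y|^2\le2\tau\int_I|Y|^2+\tau^{-1}\int_I|\dot Y|^2.$$
Summing over a partition of the circle shows that
$$\|Y\|_T+\tau^{-1}\|\dot Y\|_T\lesssim B\tau^{1/2}\quad\Longrightarrow\quad\|\Lambda Y\|_T\lesssim B\,\tau\sqrt{T\nu(T,\tau)}. \tag{16}$$

**Lemma 3 (Hardy-type inequality).** Every function $V$ analytic in the disc satisfies $[\Lambda V]\lesssim[\partial V]$.

*Proof.* Fix $T$ and write $V=\sum_{\tau\le T}V_\tau$. For $\tau<T$, the piece $V_\tau$ collects the Taylor terms with $\tau\le k+1<2\tau$. The piece $V_T$ collects those with $k+1\ge T$.

Apply (12) at scale $2\tau$ if $\tau<T$, and at scale $T$ if $\tau=T$. In both cases,
$$\|V_\tau\|_T+\tau^{-1}\|\dot V_\tau\|_T\lesssim\tau^{1/2-\gamma}[\partial V].$$
Now sum (16) over $\tau$ and use Lemma 2. ∎

**Lemma 4 (Forcing term).** $[\partial(\Psi X)]\lesssim1/\varepsilon$.

*Proof.* Take a smooth cutoff $\chi$ on $\mathbb R^r$, supported in $[-1,1]^r$ and equal to one near zero. Let $\Pi_n$ be the Fourier multiplier $\chi(2^{-n}j)$. Its kernel on $\mathbb R^r$ has integral one and vanishing higher moments, so Taylor's formula gives $\sup|\varphi-\Pi_n\varphi|\lesssim2^{-ns}$.

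Put $\varphi_0=\Pi_0\varphi$ and $\varphi_n=(\Pi_n-\Pi_{n-1})\varphi$ for $n\ge1$. Then $\varphi=\sum_n\varphi_n$, with
$$\varphi_n(\vartheta)=\sum_{|j|\le2^n}c_{n,j}e^{2\pi\mathrm ij\cdot\vartheta},\qquad\sup|\varphi_n|\lesssim2^{-nt\gamma}.$$
For $\gamma=b$ this holds because $tb=s$. For constant $\varphi$ it holds with $\gamma=a$, because only $\varphi_0$ is nonzero.

Fix $T$ and let $h(x)=(1-Re^{2\pi\mathrm ix})^{-1}$. Using a smooth dyadic partition of unity, write $h=\sum_{\tau\le T}h_\tau$, where $h_\tau$ is supported in $\langle x\rangle\lesssim1/\tau$, with $|h_\tau|\lesssim\tau$ and $|\dot h_\tau|\lesssim\tau^2$. On our circle,
$$X=\sum_{n\ge0}\sum_{\tau\le T}X_{n,\tau},\qquad X_{n,\tau}(x)=\sum_{|j|\le2^n}c_{n,j}\,h_\tau(x+j\cdot\alpha).$$
For each $k\in\mathbb Z$, the $k$th Fourier coefficient of $X_{n,\tau}$ is $\varphi_n(k\alpha)$ times that of $h_\tau$. Parseval's identity therefore gives
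$$\|X_{n,\tau}\|_T+\tau^{-1}\|\dot X_{n,\tau}\|_T\lesssim2^{-nt\gamma}\tau^{1/2}.$$

At each point of the support of $X_{n,\tau}$, some $|j|\le2^n$ has $d_j\lesssim1/\tau$. There, Lemma 1(b) gives $|\Psi|\lesssim\varepsilon^{-1}\min\{1,(2^{nt}/\tau)^p\}$. By Lemma 1(c),
$$|\partial(\Psi X)|\lesssim|\Psi|\sum_{n,\tau}\big(|X_{n,\tau}|+|\dot X_{n,\tau}|+\Lambda|X_{n,\tau}|\big).$$
Using (16) and $\tau\le T\nu(T,\tau)$, we obtain
$$\|\partial(\Psi X)\|_T\lesssim\frac1\varepsilon\sum_{\tau\le T}\tau\sqrt{T\nu(T,\tau)}\ \sum_{n\ge0}2^{-nt\gamma}\min\{1,(2^{nt}/\tau)^p\}.$$
The inner sum is $O(\tau^{-\gamma})$ because $0<\gamma<p$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Fix a horizon $k_0$. Replace $v_k$ by zero for $k\ge k_0$, and define $E$ by (6). Since $1-\Psi(0)=0$, the errors $e_0,\dots,e_{k_0}$ are unchanged, and (5) still holds for all $k$. Now $V$ is a polynomial. As $\kappa^{-1/2}\le\sigma\le3$, Lemma 3 shows that
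$$P=[\sigma\Lambda V]\quad\text{and}\quad Q=[\sigma\,\partial V]$$
are finite. All bounds below are independent of $k_0$.

*Step 1: $P\lesssim Q$.* The function $\Psi^{1/2}$ is analytic, and Lemma 1(c) gives
$$|\partial(\Psi^{1/2}V)|\le\sigma|\partial V|+\tfrac q2\,\sigma\Lambda|V|.$$
Applying Lemma 3 to $\Psi^{1/2}V$ and to $V$ yields
$$P\le[\Lambda\Psi^{1/2}V]+\kappa^{-1/2}[\Lambda V]\lesssim Q+qP .$$
The implied constant does not depend on $q$. Hence $P\lesssim Q$ for all sufficiently small $q$.

*Step 2: closing the loop.* By (6),
$$\partial E=(1-\Psi)\,\partial V+Y,\qquad Y=-\zeta\Psi'V-\partial(\Psi X).$$
Lemmas 1(c) and 4 and Step 1 give
$$[Y/\sigma]\le qP+\sqrt\kappa\,[\partial(\Psi X)]\lesssim qQ+\sqrt\kappa/\varepsilon. \tag{17}$$
By (5) and (12), $\|\partial V\|_T\le\rho\|\partial E\|_T$. Since $|1-\Psi|\le1$, it follows that
$$\int_0^1\big(\rho^{-2}-|1-\Psi|^2\big)|\partial V|^2\,dx\le\int_0^1\big(2|\partial V||Y|+|Y|^2\big)\,dx .$$
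By Lemma 1(a) and $\rho^{-2}-1\ge4/\kappa$, the weight on the left is at least a constant times $\sigma^2$. Therefore
$$\|\sigma\,\partial V\|_T^2\lesssim\|\sigma\,\partial V\|_T\,\|Y/\sigma\|_T+\|Y/\sigma\|_T^2 ,$$
and so $Q\lesssim[Y/\sigma]$.

Fix $q$ small enough for Step 1 and to absorb the term $qQ$ in (17), for both values of $\gamma$. Then $Q\lesssim\sqrt\kappa/\varepsilon$, and
$$[\partial E]\le\sqrt\kappa\,Q+3[Y/\sigma]\lesssim\kappa/\varepsilon .$$

*Step 3: the error bound.* Given an integer $T'\ge1$, take $k_0=2T'$ and a power of two $T\in[2T',4T')$. By (12),
$$\operatorname{err}(T')\lesssim T^{-3/2}\|\partial E\|_T\lesssim(\kappa/\varepsilon)\,T'^{-\gamma}.$$
Since $\kappa/\varepsilon=\kappa(4\kappa/q^2)^{1/q}$, this proves the theorem. ∎

## Appendix C: Proof of Theorem 1

*Part (iii), upper bound.* Recall that $m=\lceil s\rceil-1$. For an integer $K\ge2$, take the nodes $n_0=1$ and $n_i=iK$ for $1\le i\le m$. Let $c_i$ be the Lagrange weights, so that $\sum_ic_iu(n_i)=u(0)$ for all polynomials $u$ of degree at most $m$.

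As $K\to\infty$, the weight at $n_0$ tends to one and the others tend to zero. Fix $K$ with $\rho'=\rho\sum_i|c_i|<1$. Then fix $\delta\in(0,\frac12)$ with $\rho'(1-\delta)^{-s/r}<1$.

For $k\ge n_m/\delta$, Dirichlet's theorem [11, Ch. I] gives an integer $1\le\ell_k\le\delta k/n_m$ with $\langle\ell_k\alpha\rangle=O(k^{-1/r})$. For these $k$, set
$$z_k=\sum_{i=0}^mc_i\big(z_{k-n_i\ell_k}-\eta\,w_{k-n_i\ell_k}\big),$$
and set $z_k=0$ for smaller $k$. By (5) and Taylor's formula for $\varphi$ at $k\alpha$,
$$\|e_k\|\le\rho'\max_{(1-\delta)k\le i<k}\|e_i\|+O(k^{-s/r}).$$
Induction gives $\|e_k\|=O(k^{-s/r})$, uniformly on $\mathcal P_s$.

*Part (iii), lower bound.* This is the usual argument with disjoint bumps. Let $N$ satisfy (1), and let $c>0$ be small. We claim that $\langle k\alpha\rangle>c/N$ for $1\le k\le cN^r$.

Suppose this fails for some $k$. Then the $N^r$ points $j\cdot\alpha$ with $j\in\{1,\dots,N\}^r$ lie in $k$ arcs of length $2rc/k$, centered at the multiples of $1/k$. By (1), these arcs hold at most $k+2rcN^r/c_0$ such points. This is less than $N^r$ for small $c$, which proves the claim.

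The phases $k\alpha$ with $0\le k\le cN^r$ are thus $c/N$-separated. Place at them smooth bumps of radius $c/(3N)$ and heights $\pm c'N^{-s}$. For small $c'>0$, their sum $\varphi$ satisfies Assumption 2 for every choice of signs.

On the corresponding scalar quadratic, $z_k$ depends only on the signs with index below $k$. Choosing the signs in order makes $|e_k|\ge c'N^{-s}$ for all $k\le cN^r$. So for $T=\lfloor cN^r/2\rfloor$, some objective has $\operatorname{err}(T)\gtrsim T^{-s/r}$. This happens for infinitely many $T$, so no exponent above $s/r$ is attained.

*Parts (i) and (ii).* If $0<b<\beta$, then $b<s/r$ and $b<1-\frac{rb}{2s}$. Theorem 3 with $a=b$ shows that $b$ is attained.

If $s\le r/2$, then $\beta=s/r$, and (iii) excludes larger exponents.

If $s>r/2$, then $\beta<\min\{1,s/r\}$ and $\beta=1-\frac{r\beta}{2s}$. Theorem 2 with $b=\beta$ gives the first claim of (ii). It also excludes larger exponents, because $f_\circ\in\mathcal P_s$. The endpoint case of Theorem 3 gives the second claim of (ii). ∎
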